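\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\EF}{\mathbf{E}_{\mathbf{F}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\VarF}{\mathrm{Var}_{\mathbf{F}}\,}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Polling systems and the final product of multitype branching processes in random environment: a short proof of Vatutin's tail theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Vatutin's theorem that the total final product of a multitype branching process in an iid environment has a power tail of index $\kappa$, provided that the associated series of products of mean matrices has such a tail in every nonnegative direction and the reproduction laws meet moment conditions. The hypotheses are slightly weaker than the original ones. A single recursive inequality in weak $L^{\kappa}$ replaces both the first-passage decomposition and the induction on moments of the population size.
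\end{abstract}

\section{Polling systems of branching type and their final product\label{SecIntro}}

Let one server visit $m$ queues in cyclic order, with no switchover times. Suppose that during cycle $n$ each customer found by the server at station $i$ is replaced by a random batch of customers at the $m$ stations and leaves behind a nonnegative amount of a \textit{final product}, for instance the time spent on its service. Write $\phi_n^{(i)}(\s;\lambda)$ for the mixed probability generating function (m.p.g.f.) of the batch and the product. The tuples $(\phi_n^{(1)},\ldots,\phi_n^{(m)})$, $n\geq0$, are random and iid, and given them the customers act independently.

Resing \cite{Res} showed that, for nonrandom parameters, the queue lengths at the ends of cycles form a multitype branching process. Systems with randomly regenerated parameters were studied through Lyapunov functions in \cite{MMPP}. Vatutin \cite{V} described the general model by a multitype branching process counted by random characteristics in random environment (MBPRCRE). His main result, Theorem~6 of \cite{V}, says that the total product $\Phi$ satisfies $\PP(\Phi>y)\sim \mathrm{const}\cdot y^{-\kappa}$. Its principal hypotheses are moment bounds and Condition~T, recalled below, which prescribes such a tail for the conditional mean of $\Phi$ given the environment.

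The only proof of this theorem known to us is the original one, which follows the scheme of Kesten, Kozlov and Spitzer \cite{KKS}. The same scheme is used for processes with immigration in \cite{V2}. The process is split at the first time when the population exceeds a high level. One then needs
\begin{itemize}
\item geometric decay of moments of the population size, obtained by induction on their order as in \cite{DPZ} (Lemma~10 of \cite{V});
\item a moment bound for the overshoot (Lemma~11);
\item two approximations after the passage time, each proved separately for $\kappa\leq1$ and $\kappa>1$ (Lemmas~12 and~13);
\item two truncation estimates, for the product made before the passage and in its absence (Lemmas~14 and~15).
\end{itemize}

We work instead with one sequence $Y_n$: the product made before generation $n$ plus the conditional mean of the product still to come. By Condition~T, the weak $L^\kappa$ size of $Y_n$ dominates the $\kappa$-th moment of generation $n$. That moment, together with the survival probability, controls $Y_{n+1}-Y_n$. So the sequence bounds its own increments, and they turn out to be summable in a weak $L^\kappa$ metric (Lemma~\ref{LMain}). Tail constants are continuous in this metric, and the same estimate shows that the limiting constant is positive. No passage time, overshoot, truncation or induction on moments appears, and the main estimate treats all $\kappa>0$ at once. Apart from elementary facts, we use only the Marcinkiewicz--Zygmund inequality.

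Section~\ref{SecDef} defines the process and Section~\ref{SecThm} states the theorem. Section~\ref{SecAux} contains two elementary facts about tails, and Section~\ref{SecProp} the basic estimates for the process. The recursive inequality is derived in Section~\ref{SecApprox} and the proof is completed in Section~\ref{SecProof}. Section~\ref{SecPoll} returns to polling systems.

\section{Branching processes in random environment with a final product\label{SecDef}}

A \textit{random environment} is an iid sequence $\F_n=(F_n^{(1)},\ldots,F_n^{(m)})$, $n\geq0$, of tuples of m.p.g.f.'s of laws on $\mathbb{N}_0^m\times[0,\infty)$. The subscript $\F$ indicates conditioning on the whole environment. Given the environment, let the vectors $(\xi_{i1}(n;k),\ldots,\xi_{im}(n;k);\varphi_i(n;k))$, where $n\geq0$, $k\geq1$ and $1\leq i\leq m$, be independent, with
\[
\EF\left[s_1^{\xi_{i1}(n;k)}\cdots s_m^{\xi_{im}(n;k)}e^{-\lambda\varphi_i(n;k)}\right]=F_n^{(i)}(\s;\lambda).
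\]
We omit $n$ and $k$ when only the distribution matters.

\begin{definition}
Let $(\Z(0);\Phi(0))\in\mathbb{N}_0^m\times[0,\infty)$ be independent of all the variables above. The MBPRCRE $(\Z(n);\Phi(n))$ with this initial state is given by
\[
Z_j(n+1)=\sum_{i=1}^m\sum_{k=1}^{Z_i(n)}\xi_{ij}(n;k),\qquad
\Phi(n+1)=\Phi(n)+\sum_{i=1}^m\sum_{k=1}^{Z_i(n)}\varphi_i(n;k).
\]
Its total final product is $\Phi:=\lim_{n\to\infty}\Phi(n)$.
\end{definition}

The states up to time $n$, together with $\F_0,\ldots,\F_{n-1}$, are independent of $(\F_n,\F_{n+1},\ldots)$. We shall use this repeatedly. The conditional means
\[
a_{ij}(n):=\EF\xi_{ij}(n;1),\qquad C_i(n):=\EF\varphi_i(n;1)
\]
are supposed to be finite a.s. They form a matrix $A_n$ and a column vector $\CC_n$, while $\Z(n)$ is a row vector. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. This norm is submultiplicative. The Euclidean norm is denoted by $\|\cdot\|_2$.

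Several ingredients of our argument come from earlier work on these processes. The telescoping comparison of the process with its conditional mean is due to \cite{KKS} and is used in \cite{V}. So is the idea of obtaining a lower bound from a large population. For one type, Buraczewski and Dyszewski \cite{BD} telescope from a deterministic generation and express large deviation constants through limits of normalized moments. Also for one type, Basrak and Kevei \cite{BK} find the tail of the stationary law of a process with immigration by implicit renewal theory, deducing positivity of the constant from a theorem of Afanasyev. Inequality (\ref{onestep}) below is of a standard kind; compare \cite[Lemma~2]{BK} and \cite{V}.

\section{The tail theorem for MBPRCRE\label{SecThm}}

Put $\Pi_{n,k}:=A_nA_{n+1}\cdots A_{k-1}$, where $\Pi_{n,n}$ is the identity matrix, and
\[
\Xi_n:=\sum_{k=n}^\infty\Pi_{n,k}\CC_k,\qquad\Xi:=\Xi_0 .
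\]
The vector $\Xi_n$ is a function of $(\F_n,\F_{n+1},\ldots)$, has the law of $\Xi$, and satisfies
\begin{equation}
\Xi_n=\CC_n+A_n\Xi_{n+1}. \label{rec}
\end{equation}
Let $U_+:=\{\mathbf{u}\in[0,\infty)^m:\|\mathbf{u}\|_2=1\}$. The basic hypothesis of \cite{V} is the following one. Sufficient conditions for it go back to Kesten \cite{Kes}.

\medskip
\textbf{Condition T.} For some $\kappa,K_0\in(0,\infty)$ and some continuous function $l:U_+\to(0,\infty)$,
\[
y^\kappa\PP(\langle\mathbf{u},\Xi\rangle>y)\to K_0\,l(\mathbf{u})\quad\text{as }y\to\infty,\qquad\mathbf{u}\in U_+ .
\]

Under this condition $\Xi$ is finite a.s. By scaling and compactness of $U_+$, there is a constant $K$ such that for every $\mathbf{v}\in[0,\infty)^m$
\begin{equation}
g(\mathbf{v}):=\lim_{y\to\infty}y^\kappa\PP(\langle\mathbf{v},\Xi\rangle>y)\ \text{ exists, and }\ K^{-1}\|\mathbf{v}\|^\kappa\leq g(\mathbf{v})\leq K\|\mathbf{v}\|^\kappa. \label{g}
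\end{equation}

\begin{theorem}
\label{Main} Suppose that Condition T holds with exponent $\kappa$ and that

1) $\E\varphi_i^\kappa<\infty$ for all $i$;

2) for all $i$,
\begin{align*}
\E\Big|\sum_{j=1}^m(\xi_{ij}-a_{ij})\Big|^\kappa&<\infty\qquad\text{if }\kappa>1,\\
\E\Big(\VarF\varphi_i+\sum_{j=1}^m\VarF\xi_{ij}\Big)^{\kappa/2}&<\infty\qquad\text{if }\kappa\leq1;
\end{align*}

3) $\PP(\Z(0)\neq\mathbf{0})>0$ and $\E\left[\|\Z(0)\|^\kappa+\Phi(0)^\kappa\right]<\infty$.

\noindent Then the limit $L:=\lim_{n\to\infty}\E g(\Z(n))$ exists, $0<L<\infty$, and
\[
\PP(\Phi>y)\sim Ly^{-\kappa},\qquad y\to\infty .
\]
\end{theorem}

This contains Theorem~6 of \cite{V}. That theorem assumes Condition~T, hypothesis 1) with exponent $\kappa+\delta$, and hypothesis 2) with the variances raised to the power $\kappa$ rather than $\kappa/2$. It concerns a nonrandom initial state with $\Z(0)\neq\mathbf{0}$. Its other assumptions, among them subcriticality and the conditions of Tanny's extinction theorem, need not be imposed here.

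Integration of the tail gives the moment criterion.

\begin{corollary}
Under the hypotheses of Theorem~\ref{Main}, a moment $\E\Phi^x$, $x>0$, is finite exactly when $x<\kappa$.
\end{corollary}

In Sections~\ref{SecAux}--\ref{SecProof} the hypotheses of Theorem~\ref{Main} are in force. The letter $K$ denotes finite positive constants that may change from line to line. \textit{They never depend on $n$, on $y$ or on the initial state.}

\section{Auxiliary results on tails\label{SecAux}}

Let $\beta:=1/(1+\kappa)$. For a random variable $X$ put $G_X(y):=\left(y^\kappa\PP(|X|>y)\right)^\beta$ and
\[
[X]:=\sup_{y>0}G_X(y),\qquad
\overline{t}(X):=\limsup_{y\to\infty}G_X(y),\qquad
\underline{t}(X):=\liminf_{y\to\infty}G_X(y).
\]
Thus $[X]$ is a power of the weak $L^\kappa$ quasi-norm. By Markov's inequality, $[X]\leq(\E|X|^\kappa)^\beta$. If $\E|X|^\kappa<\infty$, then $\overline{t}(X)=0$. It is a standard device that a suitable power of this quasi-norm is subadditive; we include the proof.

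\begin{lemma}
\label{LWeak} (a) If $|X|\leq\sum_{k\geq1}|X_k|$ a.s., then $[X]\leq\sum_{k\geq1}[X_k]$.

(b) For $t=\overline{t}$ and for $t=\underline{t}$ we have $t(X_1+X_2)\leq t(X_1)+\overline{t}(X_2)$. In particular, adding a variable with finite $\kappa$-th absolute moment changes neither $\overline{t}$ nor $\underline{t}$.
\end{lemma}

\textbf{Proof}. We may assume that the right-hand sides are finite. For $w>0$, the inequality $G_X(wy)\leq w$ means that $\PP(|X|>wy)\leq wy^{-\kappa}$. Hence, if $|X|\leq\sum|X_k|$, $w_k>0$ and $w=\sum w_k<\infty$, the union bound shows that
\[
G_{X_k}(w_ky)\leq w_k\ \text{ for all }k\qquad\Longrightarrow\qquad G_X(wy)\leq w .
\]
For (a) take $w_k=[X_k]+\varepsilon2^{-k}$, so that the premise holds for all $y$. For (b) take $w_1=t(X_1)+\varepsilon$ and $w_2=\overline{t}(X_2)+\varepsilon$. The premise then holds for all large $y$ if $t=\overline{t}$, and along a sequence $y\to\infty$ if $t=\underline{t}$. Finally let $\varepsilon\downarrow0$. \eop

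The next statement is a version of Breiman's lemma \cite{Bre}.

\begin{lemma}
\label{LBre} Let a random vector $\V\in\mathbb{R}^m$ be independent of $\Xi_n$. Then
\begin{equation}
[\langle\V,\Xi_n\rangle]\leq K(\E\|\V\|^\kappa)^\beta. \label{upper}
\end{equation}
If $\V$ has nonnegative components, then $y^\kappa\PP(\langle\V,\Xi_n\rangle>y)\to\E g(\V)\in[0,\infty]$ as $y\to\infty$, and
\begin{equation}
(\E\|\V\|^\kappa)^\beta\leq K[\langle\V,\Xi_n\rangle]. \label{lower}
\end{equation}
\end{lemma}

\textbf{Proof}. By (\ref{g}) with $\mathbf{v}=\mathbf{1}:=(1,\ldots,1)$, the function $y^\kappa\PP(\|\Xi\|>y)$ is bounded on $(0,\infty)$. Therefore
\[
y^\kappa\PP\left(|\langle\V,\Xi_n\rangle|>y\mid\V\right)\leq K\|\V\|^\kappa,
\]
which gives (\ref{upper}). For nonnegative $\V$ the left-hand side tends to $g(\V)$. Its expectation tends to $\E g(\V)$, by dominated convergence if $\E\|\V\|^\kappa<\infty$ and by Fatou's lemma otherwise. Now (\ref{lower}) follows from the lower bound in (\ref{g}). \eop

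We also recall the Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT}. For $p>1$ there is a constant $B_p$ such that $\E|\sum_{k\leq N}X_k|^p\leq B_p\E(\sum_{k\leq N}X_k^2)^{p/2}$ for independent centered $X_k$. Since $(\sum_{k\leq N}X_k^2)^{p/2}\leq N^{\max(p/2,1)-1}\sum_{k\leq N}|X_k|^p$, for iid centered variables it yields
\begin{equation}
\E|X_1+\cdots+X_N|^p\leq B_pN^{\max(p/2,1)}\E|X_1|^p. \label{MZ}
\end{equation}

\section{Basic properties of the branching process\label{SecProp}}

Put $p:=\kappa$ if $\kappa>1$ and $p:=2$ if $\kappa\leq1$. In both cases $p\geq\kappa$ and
\[
\theta:=\max(1/2,1/p)<1 .
\]
The fluctuations of generation $n$ are
\[
\D_n:=\Z(n+1)-\Z(n)A_n,\qquad
\eta_n:=\Phi(n+1)-\Phi(n)-\langle\Z(n),\CC_n\rangle .
\]

\begin{lemma}
\label{LStep} The moments $\E\|A_0\|^\kappa$ and $\E\|\CC_0\|^\kappa$ are finite, and
\begin{equation}
\E\|\D_n\|^\kappa+\E|\eta_n|^\kappa\leq K\,\E\|\Z(n)\|^{\theta\kappa}. \label{onestep}
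\end{equation}
\end{lemma}

\textbf{Proof}. By (\ref{rec}), $0\leq\langle\mathbf{1}A_0,\Xi_1\rangle\leq\|\Xi\|$. Thus (\ref{lower}) with $\V=\mathbf{1}A_0$ gives $\E\|A_0\|^\kappa<\infty$.

Fix $n,i,j$. Let $X_k$, $k\geq1$, be either the sequence $\xi_{ij}(n;k)-a_{ij}(n)$ or the sequence $\varphi_i(n;k)-C_i(n)$, and put $\sigma:=(\EF|X_1|^p)^{1/p}$. We claim that $\E\sigma^\kappa<\infty$. For $\kappa\leq1$ this follows at once from hypothesis 2). For $\kappa>1$, hypothesis 2) and $\E\|A_0\|^\kappa<\infty$ give $\E(\sum_j\xi_{ij})^\kappa<\infty$. Together with 1) and Jensen's inequality, this shows that $\E\sigma^\kappa=\E|X_1|^\kappa<\infty$.

Since $\E|X_1|^\kappa\leq\E\sigma^\kappa$ and $C_i\leq\varphi_i+|\varphi_i-C_i|$, we get $\E\|\CC_0\|^\kappa<\infty$. Next, by Jensen's inequality and (\ref{MZ}),
\[
\EF\bigg[\Big|\sum_{k=1}^{Z_i(n)}X_k\Big|^\kappa\;\bigg|\;\Z(n)\bigg]\leq B_p^{\kappa/p}\,\sigma^\kappa\,Z_i(n)^{\theta\kappa}.
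\]
Here $\sigma$ is a function of $\F_n$ and so is independent of $\Z(n)$. Each component of $(\D_n;\eta_n)$ is a sum of $m$ such random sums, and taking expectations gives (\ref{onestep}). \eop

The next lemma says that the population dies out quickly but can become arbitrarily large. Write
\[
q_n:=\PP(\Z(n)\neq\mathbf{0}),\qquad\mu:=\E\|\Z(0)\|^\kappa\in(0,\infty).
\]

\begin{lemma}
\label{LPop} (a) There is $\rho\in(0,1)$, not depending on the initial state, such that $q_n\leq K\mu^{1/2}\rho^n$.

(b) For every $r$ there is $n$ such that $\PP(\|\Z(n)\|>r)>0$.
\end{lemma}

\textbf{Proof}. (a) Let $x:=\min(1,\kappa/2)$. By Condition~T, every component of $\Xi$ has a finite and positive moment of order $x$. All entries are nonnegative and $\Pi_{0,n}$ is independent of $\Xi_n$, so
\[
u_n:=\E\|\Pi_{0,n}\|^x\leq K\,\E\|\Pi_{0,n}\Xi_n\|^x .
\]
The vector $\Pi_{0,n}\Xi_n$ is the $n$-th remainder of the convergent series $\Xi$. Hence $u_n$ is finite and tends to $0$ by dominated convergence. As $u_{n+k}\leq u_nu_k$, it follows that $u_n\leq K\rho^n$ with some $\rho\in(0,1)$.

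Given the environment and $\Z(0)$, the mean of $\Z(n)$ is $\Z(0)\Pi_{0,n}$. Therefore
\[
q_n\leq\E\min(1,\|\Z(0)\Pi_{0,n}\|)\leq u_n\E\|\Z(0)\|^x\leq u_n\E\|\Z(0)\|^{\kappa/2}\leq u_n\mu^{1/2},
\]
where the third inequality holds because $\|\Z(0)\|$ is an integer.

(b) Conditioning on $\Z(0)$, we may assume that $\Z(0)=\z\neq\mathbf{0}$. By Lemma~\ref{LStep} and independence, the difference
\[
\langle\z,\Xi\rangle-\langle\z\Pi_{0,n},\Xi_n\rangle=\sum_{k<n}\langle\z\Pi_{0,k},\CC_k\rangle
\]
has a finite $\kappa$-th moment. Lemmas~\ref{LWeak}(b) and~\ref{LBre} then give $\E g(\z\Pi_{0,n})=g(\z)>0$ for all $n$.

Suppose that $\|\Z(n)\|\leq r$ a.s.\ for all $n$. Then $\|\z\Pi_{0,n}\|=\EF\|\Z(n)\|\leq r$, and so $\E g(\z\Pi_{0,n})\leq Kr^{\kappa-x}\|\z\|^xu_n\to0$, a contradiction. \eop

\section{Approximation of the accumulated final product\label{SecApprox}}

Define
\[
Y_n:=\Phi(n)+\langle\Z(n),\Xi_n\rangle .
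\]
By (\ref{rec}),
\begin{equation}
Y_{n+1}-Y_n=\eta_n+\langle\D_n,\Xi_{n+1}\rangle. \label{incr}
\end{equation}
Note that $\Z(n)$ is independent of $\Xi_n$, and $\D_n$ is independent of $\Xi_{n+1}$. Put $\gamma:=(1-\theta)\beta>0$. The following lemma is the core of the proof.

\begin{lemma}
\label{LMain} We have $\sup_n\E\|\Z(n)\|^\kappa<\infty$ and
\begin{equation}
\sum_{n=0}^\infty[Y_{n+1}-Y_n]\leq[Y_0]\left(\exp(K\mu^{-\gamma/2})-1\right)<\infty. \label{sum}
\end{equation}
\end{lemma}

\textbf{Proof}. Let $b_n:=[Y_0]+\sum_{k<n}[Y_{k+1}-Y_k]$. By Lemma~\ref{LWeak}(a) we have $[Y_n]\leq b_n$. The same lemma, (\ref{upper}) and hypothesis 3) give $b_0<\infty$. Since $Y_n\geq\langle\Z(n),\Xi_n\rangle\geq0$, inequality (\ref{lower}) shows that
\begin{equation}
(\E\|\Z(n)\|^\kappa)^\beta\leq Kb_n. \label{self}
\end{equation}
Now use (\ref{incr}), (\ref{upper}) and (\ref{onestep}), then H\"older's inequality on the event $\{\Z(n)\neq\mathbf{0}\}$, and then (\ref{self}):
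\begin{align}
b_{n+1}-b_n&\leq[\eta_n]+[\langle\D_n,\Xi_{n+1}\rangle]\leq K\left(\E\|\Z(n)\|^{\theta\kappa}\right)^\beta\notag\\
&\leq K\left((\E\|\Z(n)\|^\kappa)^\theta\,q_n^{1-\theta}\right)^\beta\leq Kb_n^\theta\,q_n^\gamma. \label{key}
\end{align}
In particular, all $b_n$ are finite, by induction. By (\ref{self}) with $n=0$ we have $b_n^{\theta-1}\leq b_0^{\theta-1}\leq K\mu^{-\gamma}$. Hence (\ref{key}) and Lemma~\ref{LPop}(a) give
\[
b_{n+1}\leq b_n\left(1+K\mu^{-\gamma/2}\rho^{\gamma n}\right).
\]
Multiplying these inequalities, we obtain $\sup_nb_n\leq b_0\exp(K\mu^{-\gamma/2})$, which is (\ref{sum}). The moment bound follows from (\ref{self}). \eop

\section{Proof of Theorem~\protect\ref{Main}\label{SecProof}}

\textit{Existence of the limit.} By Lemma~\ref{LPop}(a) the population dies out a.s., and from then on $Y_n=\Phi$. Lemmas~\ref{LWeak}(a) and~\ref{LMain} therefore give
\[
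[\Phi-Y_n]\leq\varepsilon_n:=\sum_{k\geq n}[Y_{k+1}-Y_k]\to0 .
\]
By Lemmas~\ref{LStep} and~\ref{LMain} and the independence of $\Z(k)$ and $\CC_k$, the variable
\[
\Phi(n)=\Phi(0)+\sum_{k<n}\left(\langle\Z(k),\CC_k\rangle+\eta_k\right)
\]
has a finite $\kappa$-th moment. Thus $\underline{t}(Y_n)=\overline{t}(Y_n)=(\E g(\Z(n)))^\beta<\infty$ by Lemmas~\ref{LWeak}(b) and~\ref{LBre}. Applying Lemma~\ref{LWeak}(b) once more, we get
\begin{equation}
(\E g(\Z(n)))^\beta-\varepsilon_n\leq\underline{t}(\Phi)\leq\overline{t}(\Phi)\leq(\E g(\Z(n)))^\beta+\varepsilon_n. \label{sandwich}
\end{equation}
Letting $n\to\infty$ shows that $\lim_{y\to\infty}y^\kappa\PP(\Phi>y)$ and $\lim_{n\to\infty}\E g(\Z(n))$ exist and have the same finite value $L$.

\textit{Positivity of the limit.} Write $L(\z)$ for the value of $L$ when the initial state is $(\z;0)$ with $\z\neq\mathbf{0}$. In this case $\mu=\|\z\|^\kappa$, and $[Y_0]\leq Kg(\z)^\beta$ by (\ref{upper}) and (\ref{g}). So (\ref{sandwich}) with $n=0$ and (\ref{sum}) yield
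\begin{equation}
\left|\left(\frac{L(\z)}{g(\z)}\right)^\beta-1\right|\leq K\left(\exp(K\|\z\|^{-\kappa\gamma/2})-1\right). \label{large}
\end{equation}
Consequently there is $r$ such that $L(\z)>0$ whenever $\|\z\|>r$.

Return to the given initial state. By Lemma~\ref{LPop}(b) there are $n$ and $\z$ with $\|\z\|>r$ and $\PP(\Z(n)=\z)>0$. Given $\Z(n)=\z$, the variable $\Phi-\Phi(n)$ is distributed as the total product of the process started from $(\z;0)$. Hence
\[
L\geq\PP(\Z(n)=\z)\,L(\z)>0,
\]
and the proof is complete. \eop

\section{Busy periods of polling systems with zero switchover times\label{SecPoll}}

Consider the system of Section~\ref{SecIntro}. Regard the customers present at the start of cycle $n$ as generation $n$, the type of a customer being its station. Customers added during a visit to station $i$ are served in the same cycle if they join a station $j>i$. Otherwise they belong to the next generation. This is the correspondence of \cite{Res} and \cite[Theorem~17]{V}. It leads to the environment defined, for $i=m,m-1,\ldots,1$, by
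\begin{equation}
F_n^{(i)}(\s;\lambda)=\phi_n^{(i)}\left(s_1,\ldots,s_i,F_n^{(i+1)}(\s;\lambda),\ldots,F_n^{(m)}(\s;\lambda);\lambda\right). \label{assoc}
\end{equation}
The product collected in a busy period opened by one customer at station $J$ is then distributed as the total product of the MBPRCRE started with one particle of type $J$ and $\Phi(0)=0$. Theorem~\ref{Main} thus gives the busy-period result of \cite{V}.

\begin{corollary}
Suppose that the environment (\ref{assoc}) satisfies Condition T and hypotheses 1) and 2) of Theorem~\ref{Main}. Then the product $\Phi$ of a busy period opened by one customer at station $J$ satisfies $\PP(\Phi>y)\sim L_Jy^{-\kappa}$ as $y\to\infty$, with $0<L_J<\infty$. When the product is the service time, $\Phi$ is the length of the busy period.
\end{corollary}

\textbf{Concluding remarks.} Under the hypotheses of Theorem~\ref{Main}, the proof also gives some information about the constant. By (\ref{key}), Lemma~\ref{LPop}(a) and (\ref{sandwich}), $\E g(\Z(n))$ converges to $L$ geometrically fast. By (\ref{large}), $L(\z)\sim g(\z)$ as $\|\z\|\to\infty$. Condition~T remains a hypothesis, exactly as in \cite{V}, and we do not enlarge the class of random matrices for which it is known to hold.

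\end{document}
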